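# Presmoothed and Smoothed Estimators That Beat the Kaplan-Meier Estimator with Probability Tending to One

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothed versions of the Kaplan-Meier estimator are usually justified by a gain in mean squared error. We compare instead the errors realized in the sample, on a compact interval inside the range of follow-up. Under smoothness and nondegeneracy conditions, the kernel presmoothed estimator has the smaller integrated squared error with limiting probability at most $1/2$. This holds for the plug-in bandwidth and for every deterministic bandwidth with $b\to0$ and $nb/\log^3n\to\infty$. For a new least squares presmoother the probability tends to one, provided only that the observed times have a density bounded above and below and that deaths and censorings overlap. If the conditional probability of uncensoring has smoothness $s$, its margin is of order $n^{-(2s+2)/(2s+1)}$. For $s>1/2$, no estimator can guarantee a larger order, and a data-driven version loses only an arbitrarily slowly varying factor. Finally, if the lifetime density is positive and has known smoothness $s$, a second estimator is, almost surely for all large $n$, at least as good as the Kaplan-Meier estimator under every integrated convex loss at once. It is strictly better in supremum norm and attains the above margin up to a logarithmic factor.

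**Abbreviated Title:** Beating the Kaplan-Meier estimator.

**Key words and phrases:** Censored data, convex order, Pitman closeness, presmoothing, second order efficiency.

## 1 Realized gains for censored data

Consider $n$ independent copies of a lifetime $Y$ and an independent censoring time $C$, both positive, with continuous distribution functions $F$ and $G$. The data are $T_i=\min(Y_i,C_i)$ and $\delta_i=1\{Y_i\le C_i\}$. Write $S=1-F$, let $H$ be the distribution function of $T_1$, and put
$$\bar H=1-H,\qquad H^u(t)=P(T_1\le t,\ \delta_1=1),\qquad p(t)=P(\delta_1=1\mid T_1=t).$$
The empirical versions of $H$ and $H^u$ are $H_n$ and $H_n^u$. The cumulative hazards of $F$ and $H$ are linked by $d\Lambda_F=p\,d\Lambda_H$.

Let $v_i=1/(n-i+1)$, and let $\delta_{[i]}$ be the indicator attached to the order statistic $T_{(i)}$. The Kaplan-Meier estimator and its kernel presmoothed version are
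$$S_n(t)=\prod_{T_{(i)}\le t}(1-\delta_{[i]}v_i),\qquad S^P_{n,b}(t)=\prod_{T_{(i)}\le t}\big(1-\hat p(T_{(i)})v_i\big).\tag{1}$$
Here $\hat p(t)=\sum_iK_b(t-T_i)\delta_i/\sum_iK_b(t-T_i)$ and $K_b=b^{-1}K(\cdot/b)$, with $\hat p(T_i)=\delta_i$ if the denominator vanishes.

The second estimator is due to Cao, López-de-Ullibarri, Janssen and Veraverbeke (2005), following a parametric proposal of Dikta (1998). They found that, for $b$ of order $n^{-1/3}$, its linear part improves on $S_n$ in mean squared error by a term of order $n^{-4/3}$. They also constructed a plug-in selector for this bandwidth.

A gain on average does not tell a user that the presmoothed curve is the better one for the data in hand. Fix $I=[\tau_0,\tau_1]$ with $0<\tau_0<\tau_1$ and $H(\tau_1)<1$. Let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(I)$. The *realized gain* of an estimator $\hat S$ is
$$\Gamma_n(\hat S)=\|S_n-S\|^2-\|\hat S-S\|^2,\tag{2}$$
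and $P(\Gamma_n>0)$ is the closeness criterion of Pitman (1937). We ask whether this probability can tend to one, with what margin, and whether the winner must depend on the loss. Put
$$\Delta_n(s)=n^{-(2s+2)/(2s+1)}.\tag{3}$$
Under the conditions listed in Section 2, the answers are as follows.

(i) In smooth nondegenerate models, kernel presmoothing wins at most half of the time in the limit. This covers all deterministic bandwidths with $b\to0$ and $nb/\log^3n\to\infty$, and the plug-in bandwidth.

(ii) A least squares presmoother wins with probability tending to one, without any smoothness. It needs bounds on the density of $H$, and $0<p<1$ on part of $I$. When $p$ has smoothness $s$, it wins by a multiple of $\Delta_n(s)$.

(iii) When $F$ has a positive density of known smoothness $s$, one estimator is, almost surely for all large $n$, at least as good as $S_n$ for all integrated convex losses together. Its squared error margin is $\Delta_n(s)$ up to a logarithmic factor.

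(iv) For $s>1/2$, no estimator wins by a margin of larger order than $\Delta_n(s)$ with probability tending to one uniformly over a Hölder ball.

**Remark 1** Gains in expected loss from smoothing go back to Read (1972) and Reiss (1981). For censored data see Ghorai and Rejtő (1990) and Berg and Politis (2009). For complete data, Golubev and Levit (1996) and Efromovich (2001) developed the second order minimax theory, from which orders such as (3) are familiar. These results concern expectations. Theorem 3 shows that a second order mean gain need not make the sign of $\Gamma_n$ predictable.

**Remark 2** The closest precedent of (i) known to us is Shirahata and Chu (1992). They showed that the superiority of the kernel distribution function estimator for complete data need not carry over to integrated squared error. Samplewise improvements are known under shape restrictions, as in the lemma of Marshall (1970). They also arise from rearranging a nonmonotone estimator (Chernozhukov, Fernández-Val and Galichon (2009)), an operation that leaves $S_n$ unchanged. Comparison under a whole class of losses, in terms of risk, is the universal domination of Hwang (1985).

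Sections 2 to 5 treat (i) to (iv) in turn, and Section 3 includes a data-driven choice of the smoothing parameter. All proofs are in Section 6.

## 2 Kernel presmoothing wins at most half of the time

Fix a compact interval $I'$ containing $I$ in its interior, whose right endpoint $\tau$ satisfies $H(\tau)<1$. The class $\mathcal C^s$ consists of functions whose derivative of order $\lceil s\rceil-1$ is Hölder continuous with exponent $s-\lceil s\rceil+1$. Each result uses some of the following conditions.

On the kernel:

(K.1) $K$ is a symmetric density supported in $[-1,1]$, with a Lipschitz derivative on $\mathbb R$.

On the distribution functions:

(H.1) On $I'$, $H$ has a density $h$ bounded away from zero and infinity.

(F.1) On $I'$, $F$ has a positive density $f$ of class $\mathcal C^s$, $s>0$.

On the function $p$:

(P.1) $\int_Ip(1-p)\,dt>0$.

(P.2) $p\circ H^{-1}$ is of class $\mathcal C^s$ on $H(I')$, $s>0$.

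(P.3) For some $\varepsilon\in(0,\tau_1)$, $p=1$ on $[0,\varepsilon]$. On $[\varepsilon/2,\tau]$, $p$ is twice continuously differentiable and $H$ has a positive, continuously differentiable density. Moreover $p>0$ on $I$, and
$$\alpha(t)=\int_0^t\frac{\tfrac12p''h+p'h'}{\bar H}\,dx\tag{4}$$
is not identically zero on $I$. The integrand is taken as zero on $[0,\varepsilon]$.

Condition (P.3) is used only in this section. It is the setting of Cao et al. (2005), with fewer derivatives and two nondegeneracy requirements. Their bias term is $d_Kb^2\alpha$, where $d_K=\int x^2K(x)\,dx$.

**Theorem 3** *Assume (K.1) and (P.3).*

*(a) Let $b=b_n$ be deterministic, with $b\to0$ and $nb/\log^3n\to\infty$. Then*
$$\limsup_{n\to\infty}P\big(\Gamma_n(S^P_{n,b})>0\big)\le\tfrac12 .$$
*If also $nb^4\to0$, the probability tends to $1/2$.*

*(b) Let $b_n^-=n^{-2/5}\log n$ and $b_n^-\le b_n^+\to0$. Then*
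$$P\big(\Gamma_n(S^P_{n,b})<0\ \text{ for every } b\in[b_n^-,b_n^+]\big)\to\tfrac12 .$$
*If $\hat b$ is any data-driven bandwidth with $P(\hat b\ge b_n^-)\to1$ and $n\hat b^4\to0$ in probability, then $P(\Gamma_n(S^P_{n,\hat b})>0)\to1/2$.*

Part (b) applies to every selector of exact order $n^{-1/3}$ in probability, in particular to a consistent plug-in selector. It also shows that in half of the samples even an oracle finds no useful bandwidth in $[b_n^-,b_n^+]$.

**Remark 4** Two drifts separate $S^P_{n,b}$ from $S_n$. One is the bias, of order $b^2$. The other arises because the total weight given to each indicator is random. These imbalances add up to a random walk of order $n^{-1}b^{-1/2}$. Multiplied by the error of $S_n$, the two drifts contribute an asymptotically symmetric term to $\Gamma_n$. Its order exceeds that of the mean gain $b/n$ by a factor of at least $n^{1/10}$, whatever $b$ is. Since this factor grows slowly, the limit $1/2$ may be approached slowly.

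## 3 Least squares presmoothing

### 3.1 The estimator and its gain

Presmoothing gives every observation, censored or not, a mass that varies smoothly from one observation to the next. We keep this feature and choose the masses so that no drift builds up.

Let $N(t)=nH_n(t)$. Fix a degree $m\ge1$ and an integer block size $k\ge m+2$. Let $\mathcal V_k$ be the space of functions $t\mapsto\sigma(N(t))$ on $I$, where $\sigma$ is a spline of degree $m$ with simple knots at the multiples of $k$. With $\Pi_k$ the orthogonal projection of $L^2(I)$ onto $\mathcal V_k$, define
$$S^{LS}_{n,k}=\Pi_kS_n .\tag{5}$$
This is a spline regression of the Kaplan-Meier values on the ranks, weighted by the spacings.

Where it is positive, (5) follows the product-limit recursion of (1), with $\delta_{[i]}$ replaced by $\{1-\sigma(i)/\sigma(i-1)\}/v_i$. These numbers are not forced into $[0,1]$. One may project (5) further onto the nonincreasing functions with values in $[0,1]$. This can only increase $\Gamma_n$, because $S$ belongs to that closed convex set.

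**Theorem 5** *Assume (H.1) and (P.1).*

*(a) There is $c>0$ such that, for each fixed $k\ge m+2$,*
$$P\big(\Gamma_n(S^{LS}_{n,k})\ge ck/n^2\big)\to1 .$$

*(b) If (P.2) holds with $s\le m$, there is $c>0$ such that*
$$P\Big(\Gamma_n(S^{LS}_{n,k})\ge ck/n^2\ \text{ for all powers of two } k\in\big[m+2,\ cn^{2s/(2s+1)}\big]\Big)\to1 .$$
*The constant and the convergence in (b) are uniform over models with common bounds in (H.1), (P.1), (P.2) and for $1/\bar H(\tau)$.*

The largest $k$ in (b) gives a margin of order $\Delta_n(s)$. With five derivatives of $p$ and $H$, as in Cao et al. (2005), and $m=5$, this is $n^{-12/11}$. It is obtained with probability tending to one, whereas the gain $n^{-4/3}$ is an average. Since (b) is simultaneous in $k$, any data-driven choice among these block sizes is allowed.

### 3.2 Block size selection

For $t\in I$ and $l=1,2$, split the indicators by the parity of their rank:
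$$S^{(l)}(t)=\prod_{\tau_0<T_{(i)}\le t,\ i\equiv l\ (\mathrm{mod}\ 2)}(1-2\delta_{[i]}v_i),\qquad Q_k=\big\langle S^{(1)}-\Pi_kS^{(1)},\,S^{(2)}-\Pi_kS^{(2)}\big\rangle .$$
Given the observed times, the two curves are independent, so $Q_k$ measures the systematic part of what the projection removes. Choose any $\epsilon_n\to0$ with $\epsilon_n\ge1/\log\log n$. Let $\hat k$ be the largest power of two in $[\log n,n/\log n]$ for which $Q_k\le\epsilon_nk/n^2$. If there is none, put $\hat k=m+2$.

**Theorem 6** *Assume (H.1), (P.1) and (P.2), with an unknown $s\in(1/2,m]$. Then*
$$P\big(\Gamma_n(S^{LS}_{n,\hat k})\ge\epsilon_n\Delta_n(s)\big)\to1 .$$

## 4 All convex losses at once

The estimator (5) is built for squared error. When $F$ itself is smooth, one can win without choosing a loss.

Let $\tilde f$ be a pilot estimator of $f$, let $\tilde S(t)=-\int_{\tau_0}^t\tilde f$, and let $\zeta>0$ be a tolerance. Divide $I$ into cells of equal length $b$. For a function $g$, let $g^\circ$ be $g$ minus its mean over the current cell. Call a cell $J$ *active* if
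$$\frac1b\int_J\big|(S_n-\tilde S)^\circ\big|\,dt\ \ge\ 3\zeta b .$$
Define $S_n^A=S_n-(S_n-\tilde S)^\circ$ on active cells and $S_n^A=S_n$ elsewhere. On an active cell this *anchored* estimator has the shape of the pilot and the mean of $S_n$.

The first result is deterministic. It turns any constant-width confidence band for the density into a finite sample guarantee with the same confidence.

**Proposition 7** *Suppose that $F$ has a density $f$ on $I$ with $\sup_I|\tilde f-f|\le\zeta$, and put $\rho=\zeta b/2$. Then, for every convex $\Phi:\mathbb R\to\mathbb R$,*
$$\int_I\Phi(S_n^A-S)\le\int_I\Phi(S_n-S).$$
*If all cells are active, then for every such $\Phi$*
$$\frac12\int_I\big\{\Phi(S_n^A-S+\rho)+\Phi(S_n^A-S-\rho)\big\}\ \le\ \int_I\Phi(S_n-S),\tag{6}$$
*and $\sup_I|S_n^A-S|\le\sup_I|S_n-S|-\rho$.*

Inequality (6) says that $S_n^A$ would remain at least as good, under every convex loss, after the addition of an independent random error $\pm\rho$.

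Now take $\tilde f(t)=-\int K^*_a(t-x)\,dS_n(x)$. Here $K^*$ is a compactly supported Lipschitz kernel with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Set
$$a=\Big(\frac{\log n}n\Big)^{1/(2s+1)},\qquad\zeta=n^{-s/(2s+1)}\sqrt{\log n},\qquad b=\frac{|I|}{\lceil n^{1/(2s+1)}\log^3n\rceil}.$$
Then $\rho^2\asymp\Delta_n(s)/\log^5n$.

**Theorem 8** *Assume (F.1), and let $G$ be any continuous distribution function with $H(\tau)<1$. Almost surely, for all sufficiently large $n$, inequality (6) holds for all convex $\Phi$ simultaneously. Moreover, for these $n$,*
$$\Gamma_n(S_n^A)\ge|I|\rho^2,\qquad\sup_I|S_n^A-S|\le\sup_I|S_n-S|-\rho ,$$
*and $S_n^A$ is strictly closer to $S$ than $S_n$ in every $L^q(I)$ with $1<q\le\infty$, and at least as close in $L^1(I)$.*

The case $G(\tau)=0$ gives the same conclusion for the empirical distribution function of a complete sample.

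**Remark 9** The curve $S_n^A$ need not be monotone. Replacing it by its nonincreasing rearrangement on $I$ does not increase $\int_I\Phi(S_n^A-S)$ for any convex $\Phi$ (Lorentz (1953)). Hence (6) remains true for the rearranged curve. The construction uses the value of $s$, and we do not claim that the power of the logarithm is the best possible.

## 5 The largest margin that can be guaranteed

A lower bound on the risk does not limit the gains considered here, since an estimator might win by a wide margin in most samples and lose heavily in a few. The next result excludes this.

Let $F_0$ and $G$ have positive, infinitely differentiable densities on $[0,\tau]$, with $F_0(\tau)<1$ and $G(\tau)<1$. For $\varepsilon_0>0$, let $\mathcal F$ be the set of continuous $F$ having a density on $[0,\tau]$ within $\varepsilon_0$ of $F_0'$ in the norm of $\mathcal C^s$.

**Theorem 10** *Let $s>1/2$. There is a constant $C$ such that for all $n$, all $M>0$ and every estimator $\hat S$, even one that uses $F_0$ and $G$,*
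$$\inf_{F\in\mathcal F}P_F\big(\Gamma_n(\hat S)>M\Delta_n(s)\big)\le1-\frac1e+\frac CM .$$

For small $\varepsilon_0$, the models in $\mathcal F$ satisfy (H.1), (F.1), (P.1) and (P.2) with common bounds. By Theorems 5(b) and 10, $\Delta_n(s)$ is therefore the exact order of the largest gain obtainable with probability tending to one uniformly over $\mathcal F$.

## 6 Proofs

The positive constants $c$ and $C$ may change from line to line. A bound holds *with high probability* (whp) if, for each prescribed $a>0$, its constants can be chosen so that it fails with probability $O(n^{-a})$.

From now on the sample is numbered so that $T_1<\dots<T_n$, and $T_0=0$. Put $p_i=p(T_i)$, $\xi_i=\delta_i-p_i$ and $Z=S_n-S$. Given $\mathbf T=(T_1,\dots,T_n)$, the $\xi_i$ are independent and centred. Let
$$A_0(t)=\sum_{T_i\le t}p_iv_i-\Lambda_F(t),\qquad B_0(t)=\sum_{T_i\le t}\xi_iv_i .$$
The inequalities of Hoeffding and of Dvoretzky, Kiefer and Wolfowitz, with an expansion of $\log S_n$, give whp and uniformly on $[0,\tau]$
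$$|H_n-H|+|A_0|+|B_0|\le C\sqrt{\frac{\log n}n},\qquad Z=-S(A_0+B_0)+O\Big(\frac{\log n}n\Big).\tag{7}$$
On this event $v_i\le C/n$ whenever $T_i\le\tau$.

**Lemma 11** *Let $\varphi_t(T,\delta)=\delta1\{T\le t\}/\bar H(T)-\int_0^{t\wedge T}d\Lambda_F/\bar H$, and define $R_n$ by*
$$Z(t)=-\frac{S(t)}n\sum_i\varphi_t(T_i,\delta_i)+R_n(t).\tag{8}$$
*Then $\sup_{t\le\tau}|R_n(t)|=O(\log n/n)$ almost surely. Also $ER_n(t)^2\le C/n^2$ for $t\le\tau$, where $C$ depends only on a lower bound for $\bar H(\tau)$.*

**Proof.** The first assertion is the strong representation of Major and Rejtő (1988); see also Lo, Mack and Wang (1989).

For the second, let $y(x)=\#\{i:T_i\ge x\}$ and consider the martingale $\mathcal M=nH_n^u-\int y\,d\Lambda_F$. When $y(t)>0$, the Duhamel identity (Gill (1980)) reads
$$Z(t)=-S(t)\int_0^t\frac{S_n(x-)}{S(x)y(x)}\,d\mathcal M(x).$$
The main term of (8) is $-S(t)\int_0^td\mathcal M/(n\bar H)$. Outside an event of exponentially small probability we may insert $1\{y(x)\ge n\bar H(\tau)/2\}$ in both integrals, and on that event $Z$ and $R_n$ are bounded. The martingale isometry first gives $EZ(t)^2\le C/n$. The two truncated integrands differ by at most $Cn^{-1}(|Z(x-)|+|y(x)/n-\bar H(x)|)$, so a second use of the isometry gives the claim. ∎

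### 6.1 Proofs of the results of Section 2

Let $b\to0$ and $nb/\log^3n\to\infty$. Put $\nu=H_n-H$, regarded as a signed measure, and
$$\eta=\sqrt{\frac{\log n}{nb}},\qquad r=b^2+\frac1{n\sqrt b}.$$
Taking weighted geometric means of the two terms of $r$, we get
$$r\ge n^{-4/5},\qquad r\ge bn^{-2/5}.\tag{9}$$
Let $\bar K=K-K*K$. Its Fourier transform shows that it is not zero. Define
$$U=\frac{\bar K_b*\nu}h,\qquad M_0(t)=\frac1n\sum_{\varepsilon<T_i\le t}\xi_i\frac{U(T_i)}{\bar H(T_i)},\qquad V_n=\frac{S\,(d_Kb^2\alpha+M_0)}r .$$

**Lemma 12** *Assume (K.1) and (P.3). There is a process $L$ such that, whp and uniformly on $I$,*
$$S^P_{n,b}-S_n=-rV_n-SL+o(r),\qquad\|L\|^2+|\langle Z,SL\rangle|=o(r/\sqrt n),\qquad|M_0|\le\frac{C\log n}{n\sqrt b}.$$

**Proof.** By Bernstein's inequality on a grid, whp $|\nu(J)|\le Cb\eta$ for all intervals $J\subset[\varepsilon/2,\tau]$ of length at most $b$. Cut an arbitrary subinterval $J$ into such pieces and integrate by parts. This gives
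$$\Big|\int_Jg\,d\nu\Big|\le Ca\eta(|J|+b)\quad\text{if }|g|\le a\text{ and }g\text{ is }(a/b)\text{-Lipschitz on }J.\tag{10}$$
Because $p=1$ on $[0,\varepsilon]$, only points of $[3\varepsilon/4,\tau_1+3b]$ matter below. For $z=K_b*\nu$, (10) gives $|z|+b|z'|\le C\eta$, and the same bound holds for $U$. The kernel density estimator $\hat h$ of the $T_i$ equals $h+z+O(b)$.

Let $w_{ji}=K_b(T_j-T_i)/\{n\hat h(T_j)\}$. Then
$$D(t):=\sum_{T_j\le t}v_j\{\hat p(T_j)-\delta_j\}=\beta(t)+\sum_{T_i\le t}\xi_ig_i+L(t),\tag{11}$$
where
$$\beta(t)=\sum_{T_j\le t}v_j\sum_iw_{ji}(p_i-p_j),\qquad g_i=\sum_jv_jw_{ji}-v_i,$$
$$L=\sum_i\xi_i\ell_i,\qquad\ell_i(t)=\sum_jv_jw_{ji}\big(1\{T_j\le t\}-1\{T_i\le t\}\big).$$

*The term $\beta$.* We have
$$\beta(t)=\int_0^t\frac{\mu_0(x)+\mu_1(x)}{\hat h(x)\{1-H_n(x-)\}}\,dH_n(x),$$
where $\mu_0(x)$ and $\mu_1(x)$ are the integrals of $y\mapsto K_b(x-y)\{p(y)-p(x)\}$ with respect to $H$ and $\nu$. Taylor's formula gives $\mu_0=d_Kb^2(\frac12p''h+p'h')+o(b^2)$ uniformly. Thus $\mu_0$ contributes $d_Kb^2\alpha+o(b^2)$.

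By (10), $|\mu_1|+b|\mu_1'|\le Cb\eta$. In the contribution of $\mu_1$, replacing the denominator by $h\bar H$ costs $O(b^2\eta+b\eta^2)$. Replacing $dH_n$ by $dH$ then costs $O(b\eta^2)$, by (10). What remains is $\int_0^t\mu_1/\bar H\,dx$, a centred average of independent variables bounded by $Cb$. By Hoeffding's inequality on a grid it is whp $O(b\sqrt{\log n/n})$, uniformly in $t$. Since $b\eta^2=\log n/n$, (9) gives $\beta=d_Kb^2\alpha+o(r)$.

*The middle term.* For $|x-T_i|\le b$,
$$\frac1{\hat h(x)}=\frac1{h(T_i)}-\frac{z(x)}{h(T_i)^2}+O(b+\eta^2).$$
Integrate this against $K_b(x-T_i)\,dH_n(x)$. By (10),
$$\int K_b(x-T_i)z(x)\,dH_n(x)=h(T_i)(K_b*z)(T_i)+O(b\eta+\eta^2).$$
Hence $\sum_jw_{ji}=1+U(T_i)+O(b+\eta^2)$. Also $v_j/v_i=1+O(b)$ when $w_{ji}\ne0$. With (7) this yields
$$ng_i=U(T_i)/\bar H(T_i)+O(b+\eta^2).$$
By Hoeffding's inequality given $\mathbf T$, the middle term of (11) is $M_0+O((b+\eta^2)\sqrt{\log n/n})=M_0+o(r)$. The same inequality gives the stated bound for $M_0$.

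*The term $L$.* We have $|\ell_i(t)|\le Cn^{-1}1\{|t-T_i|\le b\}$. Hoeffding's inequality therefore gives $\sup_I|L|\le C\sqrt{b\log n/n}$ whp.

Given $\mathbf T$, $\langle S^2A_0,L\rangle$ is linear in the $\xi_i$, with coefficients $O(bn^{-3/2}\sqrt{\log n})$. The variable $\langle S^2B_0,L\rangle$ is a quadratic form in the $\xi_i$ with entries $O(b/n^2)$, so its mean and the Frobenius norm of its matrix are $O(b/n)$. The Hanson-Wright inequality (Rudelson and Vershynin (2013)) implies that a quadratic form in bounded independent centred variables is whp within $C\log n$ Frobenius norms of its mean. Both inner products are thus whp $O(b\log n/n)$. Now (7) and (9) give the second assertion.

*Conclusion.* Expanding the logarithms in (1) gives $S^P_{n,b}=S_n\exp\{-D+O(1/n)\}$. The bounds above show that
$$\sup_I|D|\le C\Big(b^2+\frac{\log n}{n\sqrt b}+\sqrt{\frac{b\log n}n}\Big).$$
Hence $D^2$, $DZ$ and $1/n$ are all $o(r)$, and $S^P_{n,b}-S_n=-SD+o(r)$. ∎

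**Lemma 13** *Assume (K.1) and (P.3). Let $g=p(1-p)/\bar H^2$, $\gamma(t)=\int_0^tdH^u/\bar H^2$ and $\kappa(t)=\int\bar K^2\int_0^tg\,dx$. In $L^2(I)\times L^2(I)$,*
$$\big(\sqrt nZ,\ n\sqrt b\,M_0\big)\xrightarrow{d}\big(S\,W_1(\gamma),\ W_2(\kappa)\big),$$
*where $W_1$ and $W_2$ are independent Brownian motions.*

**Proof.** Given $\mathbf T$, the pair $(\sqrt nB_0,n\sqrt bM_0)$ has independent centred increments, which whp are uniformly small. The conditional variance of the first component converges in probability to $\int_0^tg\,dH$. For $t\ge\varepsilon$, the conditional variance of the second component and the conditional covariance are
$$nb\int_\varepsilon^tgU^2\,dH_n\qquad\text{and}\qquad\sqrt{nb}\int_\varepsilon^tgU\,dH_n+o_P(1).$$
By (10), replacing $H_n$ by $H$ costs $O(nb\eta^3)$ and $O(\sqrt{nb}\,\eta^2)$ respectively. Both tend to zero.

The integral $\int_\varepsilon^tgU\,dH$ is a centred average of bounded variables, so the covariance tends to zero. Next, $\int_\varepsilon^tgU^2\,dH$ is a degenerate $V$-statistic, as in Hall (1984). Its kernel is bounded by $C+Cb^{-1}1\{|x-y|\le4b\}$. After multiplication by $nb$, its mean tends to $\kappa(t)$ and its variance is $O(b+1/n)$.

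The functional central limit theorem now shows that, conditionally on $\mathbf T$, the pair converges in probability to two independent Gaussian processes whose laws do not depend on $\mathbf T$. Since $A_0$ is a function of $\mathbf T$, (7) shows that $\sqrt nZ$ is asymptotically independent of $n\sqrt bM_0$. The marginal limit of $\sqrt nZ$ is that of Breslow and Crowley (1974). ∎

**Proof of Theorem 3.** We have $\Gamma_n=-2\langle Z,S^P_{n,b}-S_n\rangle-\|S^P_{n,b}-S_n\|^2$. Lemma 12 gives
$$\frac{\sqrt n}r\,\Gamma_n=2\langle\sqrt nZ,V_n\rangle-\Xi_n+o_P(1),\qquad0\le\Xi_n\le C\sqrt n\,r\,(1+\|V_n\|^2)+o_P(1).\tag{12}$$

For (a), pass to a subsequence along which $b^2/r\to\theta\in[0,1]$. By Lemma 13, the inner product in (12) converges in law to $\langle SW_1(\gamma),V\rangle$, where
$$V=S\{\theta d_K\alpha+(1-\theta)W_2(\kappa)\}$$
is independent of $W_1$. Since $\alpha\not\equiv0$ on $I$, the continuous function $p$ leaves the value one before $\tau_1$, so $\kappa>0$ near $\tau_1$. Hence $V\ne0$ almost surely, for every $\theta$.

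As $\gamma$ is strictly increasing on $I$, the limit is, given $V$, a nondegenerate centred normal variable. Its law is therefore symmetric and has no atom at zero. Since $\Xi_n\ge0$, the first claim follows. If $nb^4\to0$, then $\sqrt nr\to0$ and $\Xi_n=o_P(1)$, which proves the second.

For (b), apply Lemma 12 on a grid of mesh $n^{-5}$ in $[b_n^-,b_n^+]$. Its bounds hold simultaneously on the grid, and its $o(\cdot)$ terms are uniform. The unnormalized kernel sums defining $\hat p$ have derivatives $O(n^2)$ in $b$, and the relevant denominators exceed one. Thus $S^P_{n,b}$ changes by $O(n^{-3})$ between grid points, which is negligible by (9).

In this range $b^2/r\to1$ and $\sup_I|M_0|\le Cb^2\log^{-3/2}n$, so $V_n\to d_KS\alpha$ uniformly. Put $X_n=2d_K\langle\sqrt nZ,S\alpha\rangle$. It does not depend on $b$ and has a nondegenerate centred normal limit. By (12),
$$\sqrt n\,\Gamma_n/r\le X_n+o_P(1)$$
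uniformly in $b$. Equality holds, up to $o_P(1)$, uniformly over bandwidths below any given sequence that is $o(n^{-1/4})$. Both claims follow. ∎

### 6.2 Proofs of the results of Section 3

Assume (H.1), and let $m+2\le k\le n/\log n$. Constants do not depend on $k$ unless so indicated. Write $g^\perp=g-\Pi_kg$, and put
$$u=\frac{\sqrt k}n,\qquad\vartheta=\frac kn,\qquad S^*(t)=E\{S_n(t)\mid\mathbf T\}=\prod_{T_i\le t}(1-p_iv_i),$$
$$A=S^*-S,\qquad B=S_n-S^*,\qquad R=S_n^\perp,\qquad x_k=\|S^{*\perp}\|/u .$$
By orthogonality, $\Gamma_n(S^{LS}_{n,k})=\|R\|^2-2\langle R,S^\perp\rangle$. Substituting $S^\perp=S^{*\perp}-A^\perp$ and $R=B^\perp+S^{*\perp}$ gives
$$\Gamma_n(S^{LS}_{n,k})\ge\|R\|\big(\|R\|-2ux_k\big)-2ux_k\|A^\perp\|-2|\langle B,A^\perp\rangle| .\tag{13}$$
The four lemmas below control the quantities in (13).

Block $j$ consists of the ranks $jk,\dots,(j+1)k-1$. Let $J_j$ be the set of $t\in I$ for which $N(t)$ lies in block $j$. Let $J_j^+$ be the set of all $t$ for which $N(t)$ lies in one of the blocks $j-m,\dots,j+m$. We work on the event that the bounds for $H_n$ and $A_0$ in (7) hold. For large $n$, every $J_j^+$ with $J_j\neq\emptyset$ then lies in a fixed compact part of the interior of $I'$ and involves only ranks below $nH(\tau)$. For such ranks $v_i\le C/n$, and $S_n$ and $S^*$ are at least $c$.

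For bounded $g$, let $d_j(g)=\inf_P\sup_{J_j^+}|g-P(N)|$, where $P$ ranges over polynomials of degree at most $m$. There is $\sigma_g\in\mathcal V_k$ such that
$$\sup_{J_j}|g-\sigma_g|\le Cd_j(g)\ \text{ for all }j,\qquad\text{and hence}\qquad\|g^\perp\|^2\le C\sum_j|J_j|\,d_j(g)^2.\tag{14}$$
This is the usual quasi-interpolant bound (de Boor (2001), Chapter XII). For each B-spline, interpolate $i\mapsto g(T_i)$ at $m+1$ nearly equidistant ranks in one block of its support, and use the coefficient of that B-spline in the interpolating polynomial. The resulting operator is local, reproduces polynomials of degree $m$, and is bounded uniformly in $k$.

Note that $d_j(g)$ is at most the oscillation of $g$ on $J_j^+$. Functions defined only on $I$ are extended by their endpoint values.

We use the following consequence of Chebyshev's inequality. If $M\asymp n/k$ adapted variables have bounded conditional second moments, their sum is within any fixed multiple of $M$ of the sum of their conditional means, with probability $1-O(\vartheta)$.

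Finally, the variables $e_i=\{\Lambda_H(T_i)-\Lambda_H(T_{i-1})\}/v_i$ are independent standard exponentials. Inside $I'$, (H.1) gives $T_{i+1}-T_i\asymp e_{i+1}/n$.

**Lemma 14** *With probability $1-O(\vartheta)$, $\sum_j|J_j|^2\le C\vartheta$ and $\|A^\perp\|\le Cu$.*

**Proof.** Let $\bar e_j$ be the average of $e_{jk+1},\dots,e_{(j+1)k}$. Then $|J_j|\le C\vartheta\bar e_j$, and the remark above, applied to the $\bar e_j^2$, gives the first bound.

Put $X_i=\Lambda_F(T_i)-\Lambda_F(T_{i-1})-p_iv_i$. Given $T_1,\dots,T_{i-1}$, the hazard measure of $T_i$ is $d\Lambda_H/v_i$. Hence the $X_i$ are martingale differences, whatever the measurable function $p$. They satisfy $|X_i|\le C(1+e_i)/n$, and
$$\log\frac{S^*(t)}{S(t)}=\sum_{i\le N(t)}\{X_i+O(n^{-2})\}+\Lambda_F(t)-\Lambda_F(T_{N(t)}).$$
By (7), the left side is $O(\sqrt{\log n/n})=O(k^{-1/2})$. Since $A=S(S^*/S-1)$, the oscillation of $A$ on $[T_{jk},T_{(j+1)k}]$ is at most $Cu\,o_j$, where
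$$o_j=1+\bar e_j+k^{-1/2}\max_{1\le l\le k}\Big(e_{jk+l}+n\Big|\sum_{i=jk+1}^{jk+l}X_i\Big|\Big).$$
By Burkholder's inequality the $o_j$ have bounded conditional eighth moments. So $\sum_jo_j^4\le C/\vartheta$ with probability $1-O(\vartheta)$. Now (14) and the Cauchy-Schwarz inequality give
$$\|A^\perp\|^2\le Cu^2\Big(\sum_j|J_j|^2\Big)^{1/2}\Big(\sum_jo_j^4\Big)^{1/2}\le Cu^2.\qquad∎$$

**Lemma 15** *Suppose that $\sum_j|J_j|^2\le C\vartheta$. For every $g\in L^2(I)$ determined by $\mathbf T$,*
$$E\{\langle B,g^\perp\rangle^2\mid\mathbf T\}\le Cu^2\vartheta^{1/2}\|g^\perp\|^2,\qquad E\{\|B^\perp\|^2\mid\mathbf T\}\le Cu^2 .$$
*The same bounds hold for $B^{(l)}=S^{(l)}-S^{(l)*}$, where $S^{(l)*}=E(S^{(l)}\mid\mathbf T)$.*

**Proof.** Given $\mathbf T$, $S_n/S^*$ is a martingale in the rank, with increments $|\mu_i|\le C/n$. Thus $B=\sum_i\mu_i\psi_i$, where $\psi_i=S^*1\{N\ge i\}$.

Let $j(i)$ be the block containing $i$. We have $d_j(\psi_i)\le1$ for all $j$, and $d_j(\psi_i)\le C\vartheta$ if $|j-j(i)|>m$. As $g^\perp$ is orthogonal to $\mathcal V_k$, (14) gives
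$$|\langle\psi_i,g^\perp\rangle|\le C\sum_{|j-j(i)|\le m}|J_j|^{1/2}\|g^\perp\|_{L^2(J_j)}+C\vartheta\|g^\perp\| .$$
The sum of the squares over $i$ is at most $Ck(\max_j|J_j|+\vartheta)\|g^\perp\|^2$, and $\max_j|J_j|\le C\vartheta^{1/2}$. Similarly, $\sum_i\|\psi_i^\perp\|^2\le C(k+n\vartheta^2)\le Ck$. The $\mu_i$ are conditionally orthogonal, so both bounds follow. The proof for $B^{(l)}$ is the same, with $S^{(l)}$ and $S^{(l)*}$ in place of $S_n$ and $S^*$. ∎

Given $c_1>0$, call block $j$ *mixed* if $[T_{jk},T_{(j+1)k}]\subset I$ and $p_i(1-p_i)\ge c_1$ for all its ranks.

**Lemma 16** *For each $c_1>0$ there is $c>0$ with the following property. The probability that at least $c_1n/k$ blocks are mixed and yet $\|R\|<cu$ is $O(\vartheta)$.*

**Proof.** Let $l=\lfloor k/(m+2)\rfloor$. Block $j$ contains the $l$ disjoint *combs*
$$\{i,\ i+l,\ \dots,\ i+(m+1)l\},\qquad jk\le i<jk+l.$$
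Call a comb *wide* if $e_{i'+1}\ge c_2$ for all its members $i'$. Combs fail to be wide independently, each with probability at most $(m+2)c_2$. For small $c_2$, with probability $1-O(1/n)$, at most $c_1nl/(2k)$ combs fail. If there are $c_1n/k$ mixed blocks, they then contain at least $cn$ wide combs.

For a comb in a mixed block $j$, let $X$ be the difference of order $m+1$ of the values $S_n(T_{i'})$ along the comb. Condition on $\mathbf T$ and on the indicators of rank at most $jk$. Then $X$ is a function of at most $k$ independent indicators, each of which changes it by at most $C/n$. By the bounded differences inequality, its fourth central moment is at most $Cu^4$.

Each of the $l$ indicators with rank in $(i+ml,\,i+(m+1)l]$ affects only the last value on the comb. Switching it from 0 to 1 always lowers that value by at least $c/n$. Projecting $X$ onto these indicators gives $\operatorname{Var}X\ge cu^2$.

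Whatever the mean of $X$, we therefore have $EX^2\ge cu^2$ and $EX^4\le C(EX^2)^2$. The Paley-Zygmund inequality gives $P(|X|\ge cu)\ge c$, conditionally.

Apply Chebyshev's inequality to the number of wide combs with $|X|\ge cu$ in each mixed block, divided by $l$. With probability $1-O(\vartheta)$ there are at least $cn$ such combs.

On one block, $\Pi_kS_n$ is a polynomial of degree at most $m$ in the rank, so $R$ has the same difference $X$. Each of these combs thus has a member $i'$ with $|R|\ge cu$ on $[T_{i'},T_{i'+1})$. These intervals are disjoint and have length at least $c/n$. Hence $\|R\|^2\ge cu^2$. ∎

**Lemma 17** *(a) We have $n^{-1}\sum_i|p_{i+1}-p_i|\to0$ in probability, and $x_k\to0$ in probability for each fixed $k$.*

*(b) Under (P.2) with $s\le m$, whp $x_k\le C\sqrt k\,(k/n)^s+n^{-c}$ for all $k\le n^{2s/(2s+1)}$.*

**Proof.** Put $\tilde p=p\circ H^{-1}$. The $H(T_i)$ are uniform order statistics.

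(a) Replace $\tilde p$ by a continuous function at small $L^1$ distance. This changes the average of the $|p_{i+1}-p_i|$ by at most twice that distance in mean. For a continuous function the average tends to zero, because the largest uniform spacing does. This proves the first claim.

Consecutive jumps of $S^*$ differ by at most $C|p_{i+1}-p_i|/n+C/n^2$. Comparison with a linear function of the rank gives
$$d_j(S^*)\le C_kn^{-1}\Big(n^{-1}+\sum|p_{i+1}-p_i|\Big),$$
where the sum runs over blocks $j-m,\dots,j+m$. Thus $\sum_jd_j(S^*)^4=o_P(n^{-3})$. By (14), Lemma 14 and the Cauchy-Schwarz inequality, $\|S^{*\perp}\|^2=o_P(n^{-2})$.

(b) By Bernstein's inequality, whp and for all $i\ne i'$,
$$\big|H(T_i)-H(T_{i'})-(i-i')/n\big|\le C\sqrt{|i-i'|}\,\log n/n .\tag{15}$$
Let $i_0$ be the first rank involved in $J_j^+$. Put $a=H(T_{i_0})-i_0/n$ and $\omega=(\sqrt k\log n/n)^{s\wedge1}$. For the ranks involved in $J_j^+$, (15) gives $p_i=\tilde p(i/n+a)+O(\omega)$. Therefore
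$$S^*(T_i)=S^*(T_{i_0})\exp\Big\{-\int_{i_0/n}^{i/n}\frac{\tilde p(x+a)}{1-x}\,dx\Big\}+O(\vartheta\omega).$$
The main term is of class $\mathcal C^{s+1}$ in $i/n$. Its Taylor polynomial of degree $\lceil s\rceil\le m$ gives $d_j(S^*)\le C(\vartheta^{s+1}+\vartheta\omega)$. By (14), $x_k\le C\sqrt k(\vartheta^s+\omega)$. Finally, $\sqrt k\,\omega$ increases with $k$ and is bounded by a negative power of $n$ at $k=n^{2s/(2s+1)}$. ∎

**Proof of Theorem 5.** By Lemmas 14 and 15 and Chebyshev's inequality, $|\langle B,A^\perp\rangle|\le C\vartheta^{1/8}u^2$ with probability $1-O(\vartheta^{1/4})$. Recall that $\vartheta\le1/\log n$. Inserting this bound and Lemmas 14 and 16 in (13), we find $c_3,c_4>0$ such that, for large $n$ and outside an event of probability $O(\vartheta^{1/4})$,
$$\text{at least }c_1n/k\text{ mixed blocks and }x_k\le c_3\quad\Longrightarrow\quad\Gamma_n(S^{LS}_{n,k})\ge c_4k/n^2 .\tag{16}$$

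For (a), use (P.1) to choose $c_1$ so that $\{t\in I:p(1-p)\ge2c_1\}$ has $H$-measure at least $2c_1$. The observations in this set occupy at least $(2c_1-o_P(1))n/k$ blocks. By Lemma 17(a), all but $o_P(n)$ of these blocks are mixed, and $x_k=o_P(1)$. So (16) applies.

For (b), $p$ is continuous, so $p(1-p)$ is bounded below on a subinterval of $I$. By (7), for a suitable $c_1$, there are enough mixed blocks for all $k\le n/\log n$ at once. Lemma 17(b) gives $x_k\le c_3$ for $k\le cn^{2s/(2s+1)}$ when $c$ is small. The exceptional probabilities in (16), summed over all powers of two up to $n/\log n$, tend to zero. All constants depend only on $m$, $s$, the intervals and the stated bounds. ∎

**Proof of Theorem 6.** Let $k$ range over the powers of two in $[\log n,n/\log n]$. Put $\omega_1=(\log n/n)^{s\wedge1}$. By (15), $|p_iv_i-p_{i+1}v_{i+1}|\le C\omega_1/n$ inside $I$.

Pair consecutive ranks. The logarithms of $S^{(l)*}$ and $S^*/S^*(\tau_0)$ then differ by $O(\omega_1)$ on $I$, and their difference oscillates by at most $C(1+k\omega_1)/n$ on each $J_j^+\cap I$. The same oscillation bound follows for the difference of the two curves. Since $s>1/2$ and $k\ge\log n$, (14) gives
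$$\big\|S^{(l)*\perp}-S^{*\perp}/S^*(\tau_0)\big\|\le Cu(\log n)^{-1/2}.$$

Now write
$$Q_k=\langle S^{(1)*\perp},S^{(2)*\perp}\rangle+\langle B^{(2)},S^{(1)*\perp}\rangle+\langle B^{(1)},S^{(2)\perp}\rangle .$$
Apply Lemma 15, conditioning in the last term also on the even indicators. With probability $1-O(\vartheta^{1/8})$,
$$\|B^{(2)\perp}\|\le u\vartheta^{-1/16},\quad|\langle B^{(2)},S^{(1)*\perp}\rangle|\le u\vartheta^{1/8}\|S^{(1)*\perp}\|,\quad|\langle B^{(1)},S^{(2)\perp}\rangle|\le u\vartheta^{1/8}\|S^{(2)\perp}\| .$$
The exceptional probabilities have a sum over $k$ that tends to zero. So, with probability tending to one and for all $k$ at once,
$$\Big|\frac{Q_k}{u^2}-\frac{x_k^2}{S^*(\tau_0)^2}\Big|\le C(\log n)^{-1/16}(1+x_k).$$

Here $c\le S^*(\tau_0)\le1$ and $(\log n)^{-1/16}=o(\epsilon_n)$. Hence every $k$ with $Q_k\le\epsilon_nu^2$ has $x_k\le c_3$ for large $n$. By Lemma 17(b), some $k\ge c\,\epsilon_n^{1/(2s+1)}n^{2s/(2s+1)}$ does satisfy $Q_k\le\epsilon_nu^2$.

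As in the proof of Theorem 5(b), (16) holds for all these $k$ at once, with enough mixed blocks. Applied to $\hat k$, it gives a gain of at least $c\,\epsilon_n^{1/(2s+1)}\Delta_n(s)$, which eventually exceeds $\epsilon_n\Delta_n(s)$. ∎

### 6.3 Proofs of the results of Section 4

**Proof of Proposition 7.** Fix an active cell $J$. Let $\bar Z$ be the mean of $Z$ on $J$, and put $d=(\tilde S-S)^\circ$. The function $d$ is $\zeta$-Lipschitz on $J$ with mean zero, so $|d|\le\rho$. Since $(S_n-\tilde S)^\circ=Z^\circ-d$, we have on $J$
$$S_n^A-S=\bar Z+d,\qquad S_n-S=\bar Z+Z^\circ .$$

Hold the data fixed. Draw $t$ uniformly from $J$, together with an independent fair sign, and put $X=d(t)\pm\rho$ and $X'=Z^\circ(t)$. Both have mean zero, and $|X|\le2\rho$. Because $J$ is active, $E|X'|\ge6\rho-\rho$. Hence $EX'_+=EX'_-\ge2\rho$.

For $x\ge0$ it follows that
$$E(X-x)_+\le(2\rho-x)_+\le E(X'-x)_+ .$$
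The same holds for $-X$ and $-X'$. As the means agree, $E(X-x)_+\le E(X'-x)_+$ for all real $x$. This is the standard criterion for convex order, so $E\Phi(\bar Z+X)\le E\Phi(\bar Z+X')$ for every convex $\Phi$. This is (6) on $J$.

By convexity, the left side is at least the mean of $\Phi(\bar Z+d)$ over $J$. Summing over cells proves both integral inequalities.

Finally, $\sup_JZ^\circ\ge2\rho$ and $\inf_JZ^\circ\le-2\rho$. Thus $\sup_J|Z|\ge|\bar Z|+2\rho$, while $|S_n^A-S|\le|\bar Z|+\rho$ on $J$. ∎

**Proof of Theorem 8.** We show that almost surely, for large $n$, $\sup_I|\tilde f-f|\le\zeta$ and all cells are active.

The process $n^{-1}\sum_i\varphi_t(T_i,\delta_i)$ has differential
$$\{d(H_n^u-H^u)+(H_n-H)\,d\Lambda_F\}/\bar H .$$
Almost surely, this process and $H_n-H$ are uniformly $O(\sqrt{\log n/n})$ on $[0,\tau]$. Let $\psi$ be a Lipschitz function of total variation at most $C$, supported in a subinterval of $I'$ of length $l$. Lemma 11 and the boundedness of $f$ give, almost surely and uniformly in $\psi$,
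$$\int\psi\,dZ=-\frac{X_\psi-EX_\psi}n+O\Big(l\sqrt{\frac{\log n}n}+\frac{\log n}n\Big),\qquad X_\psi=\sum_i\frac{\delta_i\psi(T_i)}{1-G(T_i)} .\tag{17}$$

*The pilot.* Take $\psi=K^*((t-\cdot)/a)$. Bernstein's inequality on a fine grid of values of $t$ gives $|X_\psi-EX_\psi|=O(\sqrt{na\log n})$, almost surely and uniformly in $t\in I$. Adding the bias, we get
$$\sup_I|\tilde f-f|=O\Big(a^s+\sqrt{\frac{\log n}{na}}\Big)=o(\zeta).$$

*The cells.* Split a cell $J$ into $M=\lceil6\log n\rceil$ intervals of length $l=b/M$. Let $\psi_1,\dots,\psi_M$ be the symmetric tent functions of height one on these intervals. Since $\int\psi_j\,dZ=-\int Z^\circ\psi_j'\,dt$ and $|\psi_j'|=2/l$ on the $j$-th interval,
$$\frac1b\int_J|Z^\circ|\ge\frac1{2M}\sum_{j=1}^M\Big|\int\psi_j\,dZ\Big| .$$

Replace the sample size by an independent Poisson variable with mean $n$. The $X_{\psi_j}$ keep their means and become independent compound Poisson variables, with bounded jumps and variance at least $cnl\to\infty$. By the Berry-Esseen theorem, for a small fixed $c'$ and large $n$, each event $|X_{\psi_j}-EX_{\psi_j}|\le c'\sqrt{nl}$ has probability at most $1/16$. The probability that at least half of them occur is at most $2^M16^{-M/2}\le n^{-4}$.

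Returning to sample size $n$ multiplies this bound by at most $C\sqrt n$, and for large $n$ there are fewer than $n$ cells. The resulting probabilities are summable. The remainder in (17) is $o(\sqrt{l/n})$. By the Borel-Cantelli lemma, almost surely for large $n$, every cell satisfies
$$\frac1b\int_J|Z^\circ|\ge c\sqrt{\frac b{n\log n}}\ge c\,\zeta b\sqrt{\log n}.$$
Since $|(S_n-\tilde S)^\circ-Z^\circ|\le\zeta b/2$, every cell is then active.

Proposition 7 now gives (6) and the bound in supremum norm. The remaining assertions follow from (6) with $\Phi(x)=|x|^q$, which is strictly convex for $q>1$. ∎

### 6.4 Proof of the result of Section 5

We use the one-dimensional form of Grünbaum's inequality (Lovász and Vempala (2007), Lemma 5.4): a real random variable $X$ with a log-concave law satisfies $P(X\le EX)\ge1/e$. We construct a prior whose posterior is log-concave and has its mean very close to $S_n$. The integration by parts below is the one behind the van Trees inequality (Gill and Levit (1995)).

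**Proof of Theorem 10.** *The prior.* Choose an integer $J\ge0$ with $b:=2^{-J}\asymp n^{-1/(2s+1)}$. Let $\chi$ be infinitely differentiable, equal to one on $(-\infty,0]$ and to zero on $[\tau-\tau_1,\infty)$. For $0\le j\le J$ and $0\le k<2^j$, put
$$\chi_{jk}(x)=\chi\big(2^j(x-\tau_0)-k|I|\big),\qquad\psi_{00}=\chi_{00},\qquad\psi_{jk}=\chi_{jk}-\chi_{j-1,\lfloor k/2\rfloor}\quad(j\ge1).$$
At each level the supports of the $\psi_{jk}$ have bounded overlap.

For $t\in[\tau_0,\tau_1)$, let $k_j(t)=\lfloor2^j(t-\tau_0)/|I|\rfloor$. The sum $\chi_t=\sum_j\psi_{j,k_j(t)}$ telescopes to $\chi_{J,k_J(t)}$. On $[0,\infty)$ it equals $1_{[0,t]}$ outside an interval of length $Cb$.

Let $a_j=c_0b^s2^{(J-j)(s-1/2)}$. Since $s>1/2$,
$$\sum_ja_j\le Cc_0\sqrt b,\qquad\sum_ja_j2^{js}\le Cc_0,\qquad\sum_ja_j^{-2}\le Cc_0^{-2}nb .\tag{18}$$
Let the $\theta_{jk}$ be independent, with density $a_j^{-1}\cos^2(\pi x/2a_j)$ on $[-a_j,a_j]$. Their joint density $w$ is log-concave and vanishes on the boundary of its support. The Fisher information of $\theta_{jk}$ for location is $\pi^2/a_j^2$.

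Let $S_0$, $\Lambda_0$ and $\bar H_0$ refer to the model $(F_0,G)$. Put $g_\theta=\sum\theta_{jk}\psi_{jk}$ and
$$S_\theta(t)=S_0(t)\Big\{1-\int_0^tg_\theta\,\frac{d\Lambda_0}{\bar H_0}\Big\},\qquad\mathcal Lg(T,\delta)=\frac{\delta g(T)}{\bar H_0(T)}-\int_0^Tg\,\frac{d\Lambda_0}{\bar H_0}.$$
By (18), for small $c_0$, $F_\theta=1-S_\theta$ is a distribution function in $\mathcal F$. The likelihood ratio of one observation, with respect to $F_0$, is $1+\mathcal Lg_\theta$. This is positive and affine in $\theta$, so the posterior is log-concave.

*The posterior mean.* Let $\partial_t=\sum_j\partial/\partial\theta_{j,k_j(t)}$. Applied to the log likelihood, it gives
$$\ell_t=\sum_i\frac{\mathcal L\chi_t(T_i,\delta_i)}{1+\mathcal Lg_\theta(T_i,\delta_i)} ,$$
a sum over the sample of a function that is centred under $F_\theta$.

The function $\mathcal L1_{[0,t]}$ is the $\varphi_t$ of Lemma 11 for the model $F_0$. Let $\varphi_t^\theta$ be the one for $F_\theta$. We have $\sup|g_\theta|\le C\sqrt b$, and $\chi_t$ differs from $1_{[0,t]}$ only on an interval of length $Cb$. Therefore
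$$E_\theta\Big(S_0(t)\frac{\mathcal L\chi_t}{1+\mathcal Lg_\theta}-S_\theta(t)\varphi_t^\theta\Big)^2\le Cb .$$
Both terms are centred, so Lemma 11 gives, uniformly in $\theta$ and $t$,
$$E_\theta\Big(S_n(t)-S_\theta(t)+\frac{S_0(t)}n\,\ell_t\Big)^2\le\frac{Cb}n .\tag{19}$$

Integration by parts in $\theta$ gives $E(\ell_t\mid\text{data})=-E(\partial_t\log w\mid\text{data})$. By (18),
$$E(\partial_t\log w)^2=\pi^2\sum_ja_j^{-2}\le Cnb .$$
Let $\bar S=E(S_\theta\mid\text{data})$. Apply the conditional Jensen inequality to the expression in (19), under the joint law of $\theta$ and the data, and integrate over $t$. We obtain
$$E\|S_n-\bar S\|^2\le Cb/n\le C\Delta_n(s).\tag{20}$$

*Conclusion.* We may assume that $\hat S\in L^2(I)$. Given the data,
$$\Gamma_n(\hat S)=\|S_n\|^2-\|\hat S\|^2-2\langle S_n-\hat S,S_\theta\rangle$$
is affine in $\theta$. Its posterior law is thus log-concave or degenerate. Its posterior mean is
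$$\|S_n-\bar S\|^2-\|\hat S-\bar S\|^2\le\|S_n-\bar S\|^2.$$
Hence $\Gamma_n(\hat S)\le\|S_n-\bar S\|^2$ with posterior probability at least $1/e$. By (20) and Markov's inequality,
$$\int P_{F_\theta}\big(\Gamma_n(\hat S)>M\Delta_n(s)\big)\,w(\theta)\,d\theta\le1-\frac1e+\frac CM .$$
The infimum over $\mathcal F$ is at most this average. ∎
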